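# A Trichotomy for Reasoning about Digital Rights with Counting Licenses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pucella and Weissman showed that satisfiability in their logic of digital rights is PSPACE-complete when licenses are regular expressions. We determine the complexity when any fixed finite set of *Presburger licenses* is added. Such a license is a deterministic finite automaton with a Presburger constraint on how often its transitions are taken. Satisfiability is then PSPACE-complete, $\Sigma^0_1$-complete, or $\Sigma^1_1$-complete, according to how often the licenses can revise their permissions, and one can decide which case applies. The PSPACE case contains the original theorem and covers nonregular licenses. For licenses that ignore idle steps, the same condition characterizes decidability when Presburger arithmetic is replaced by any expansion with a decidable theory.

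## 1 Introduction

A license tells a client what she may do with a digital work and what she owes in return. Following Gunter *et al.* (2001), we can identify a license with the action sequences that it allows. Pucella and Weissman (2002) built a temporal logic, $\mathcal L^{lic}$, on this idea. Its formulas describe the licenses issued, the actions taken, and the resulting permissions and obligations. Their main theorem is that satisfiability is PSPACE-complete when licenses are regular expressions.

Many ordinary licenses are not regular, because they compare quantities. A prepaid license lets the client make some payments and then render a work at most that many times. Pucella and Weissman themselves mention a license that can be canceled when renderings and payments balance. Their semantics applies to both licenses, but their theorem applies to neither.

These two licenses behave very differently. Adding the first leaves satisfiability in PSPACE. Adding the second makes it $\Sigma^1_1$-complete. The difference is that the permission to render under the prepaid license is lost only once, whereas the permission to cancel can come and go forever.

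In this paper we turn this observation into a classification. We consider licenses given by a deterministic finite automaton and a Presburger constraint on its transition counts. Informally, a *revision* is a change of permissions that a finite automaton does not account for. For a fixed finite set of such licenses, used alongside all regular expressions, satisfiability is

- PSPACE-complete if each license has a uniform bound on its revisions;
- $\Sigma^0_1$-complete if revisions are always finite in number, but some license has no such bound; and
- $\Sigma^1_1$-complete otherwise.

The theorem of Pucella and Weissman is the case of the empty set. Our result extends it to every finite set of Presburger licenses for which satisfiability is decidable at all.

Section 2 reviews the logic and defines the licenses. Section 3 gives the classification. Section 4 shows that, for licenses that ignore idle steps, the boundary of decidability does not depend on Presburger arithmetic. Related work is discussed in Section 5, and the proofs are in the appendix.

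## 2 The logic

### 2.1 Syntax

There are infinitely many license names $n$ and actions $a$. The actions are payments $\mathsf{pay}[x]$, renderings $\mathsf{render}[w,d]$, and the idle action $\bot$. We treat them as symbols. Formulas are given by

$$\varphi ::= n{:}\ell \mid \alpha \mid P\alpha \mid \varphi\wedge\varphi \mid \neg\varphi \mid \bigcirc\varphi \mid \Box\varphi \mid \varphi\,\mathcal U\,\varphi, \qquad \alpha ::= (a,n)\mid(\bar a,n).$$

In $\mathcal L^{lic}$, a license $\ell$ is built from actions by concatenation, union, and star. For a set $\Gamma$ of further licenses, $\mathcal L^{lic}(\Gamma)$ allows $\ell$ to be either such a regular expression or a member of $\Gamma$. The regular operators are not applied to members of $\Gamma$.

### 2.2 Semantics

A license $\ell$ denotes a nonempty set $[\![\ell]\!]$ of finite sequences, its *traces*, over a finite set of actions $\Sigma_\ell$ containing $\bot$. A sequence is *viable* if it is a prefix of $s\bot^\omega$ for some trace $s$. Let

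$$\mathrm{perm}_\ell(h)=\{a : ha \text{ is viable}\}.$$

A *run* specifies, for each time $t\in\mathbb N$, the named licenses issued at $t$ and one action for each name. Each name is issued at most once. The *history* of an issued name at time $t$ consists of its actions from the time of issue up to, but excluding, $t$. The *permission set* of a name is $\{\bot\}$ until the name is issued. From then on it is $\mathrm{perm}_\ell(h)$, where $\ell$ is its license and $h$ its history. In particular, nothing is permitted after a violation. Here we follow Pucella and Weissman's definition of the permission interpretation; their encoding into temporal logic permits $\bot$ in that situation.

At time $t$:

- $n{:}\ell$ holds if $\ell$ is issued under $n$ at $t$;
- $(a,n)$ holds if the action for $n$ is $a$, and $(\bar a,n)$ holds if it is not;
- $P(a,n)$ holds if the permission set of $n$ contains $a$, and $P(\bar a,n)$ holds if it contains another action.

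The remaining operators are those of linear temporal logic (LTL), and $\Diamond$ abbreviates $\neg\Box\neg$. We write $\mathrm{Sat}(\Gamma)$ for the problem of deciding whether a formula of $\mathcal L^{lic}(\Gamma)$ holds at some time in some run.

### 2.3 Counting licenses

Let $A$ be a complete deterministic automaton over $\Sigma_\ell$, with states $Q$ and transitions $\Delta$. The *vector* of a path is the element of $\mathbb N^\Delta$ that records how often each transition occurs. Let $x(h)$ be the vector of the path that reads $h$ from the initial state.

**Definition 2.1.** A *counting license* is a pair $\ell=(A,C)$, with $C\subseteq\mathbb N^\Delta$, such that $[\![\ell]\!]=\{h:x(h)\in C\}$ is nonempty and closed under appending $\bot$. It is a *Presburger license* if $C$ is given by a first-order formula over $(\mathbb N,+)$.

The closure condition reflects the padding in the definition of viability. Thus Presburger licenses are those whose padded traces are accepted by a deterministic Parikh automaton (Klaedtke and Rueß 2003).

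Let $H_q$ be the set of vectors of paths from the initial state to $q$, and let $L_q$ be the set of vectors of paths from $q$ to $q$. These sets are Presburger definable, and the $H_q$ are pairwise disjoint. If $x(h)\in H_q$, then $a\in\mathrm{perm}_\ell(h)$ exactly when some path from $q$ that begins with $a$ has a vector $z$ with $x(h)+z\in C$. Hence

$$\mathrm{perm}_\ell(h)=\Pi(x(h))$$

for a function $\Pi$ that is first-order definable in $(\mathbb N,+,C)$.

We may *refine* $A$ by taking its product with another complete deterministic automaton. The old counts are sums of new ones, so the constraint can be rewritten to give the same traces.

### 2.4 Revisions

Let $B$ be any complete deterministic finite automaton over $\Sigma_\ell$, and let $s$ be a finite or infinite sequence over $\Sigma_\ell$. For each state of $B$, list in order the sets $\mathrm{perm}_\ell(h)$ for the prefixes $h$ of $s$ that lead to that state. A *$B$-revision* of $s$ is a pair of consecutive, different entries in one of these lists.

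**Definition 2.2.** A license is *bounded* if, for some $B$ and $K$, every sequence has at most $K$ $B$-revisions. It is *stabilizing* if, for some $B$, every infinite sequence has finitely many $B$-revisions.

Both notions depend only on the traces. A regular license is bounded with $K=0$, and a bounded license is stabilizing.

To illustrate, let $p$ be a payment, $r$ a rendering, and $\mathsf{buy}$ and $\mathsf{cancel}$ two further actions. In each of the following Presburger licenses, $\bot$ may be inserted anywhere.

- The *prepaid* license has traces $p^ir^j$ with $j\le i$. It is not regular. It is bounded, as witnessed by the automaton that remembers whether the client is paying, rendering, or has paid after rendering.
- The *balance* license has traces $h\,\mathsf{cancel}$, where $h\in\{p,r\}^*$ has equally many $p$'s and $r$'s. It is not stabilizing. Given $B$, choose $k\geq1$ so that all $k$th powers act idempotently on its states, and put $z=(p^kr^k)^k$. After $z$, the blocks $p^kz$ and $zr^k$ both return $B$ to the same state. Alternating them switches the permission to cancel off and on.
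- The *quota* license has traces $\mathsf{buy}^m h\,\mathsf{cancel}$, with $h$ as before and containing at most $m$ renderings. The same argument, with $m$ large, shows that it is not bounded. It is stabilizing, because an infinite sequence with no violation either stays in the buying phase or is eventually idle.

## 3 Satisfiability

We begin with the upper bounds. A Büchi automaton can check everything about a run except the permissions granted by counting licenses. For a stabilizing license, these permissions eventually become predictable, even if the transitions that recur in the run are taken in a different order. The infinite tail of a run can therefore be replaced by a repeated cycle.

**Proposition 3.1.** *If $\Gamma$ is a finite set of stabilizing Presburger licenses, then $\mathrm{Sat}(\Gamma)$ is recursively enumerable.*

For bounded licenses we can also control the part before the cycle. We divide the histories of a license into finitely many *stages*, so that it suffices to check the first and last visit to each stage. This leaves only linearly many arithmetic conditions, and they can be met by a run whose initial part has exponential length.

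**Proposition 3.2.** *If $\Gamma$ is a finite set of bounded Presburger licenses, then $\mathrm{Sat}(\Gamma)$ is in PSPACE.*

For the lower bounds, we must extract a counter from an arbitrary Presburger license that is not bounded. By quantifier elimination, $\Pi$ is described by finitely many linear inequalities and congruences. Refine $A$ so that it records the counts modulo a common modulus. We obtain affine forms $f_1,\dots,f_k$ with integer coefficients such that, for $x\in H_q$, the set $\Pi(x)$ depends only on $q$ and on which inequalities $f_j(x)\ge0$ hold. We write $f^\circ$ for the linear part of a form $f$.

A *crossing* is a tuple $(q,y,c,w)$ in which $y\in H_q$, $w\in L_q$, and $c$ is the vector of a simple cycle, such that the supports of $y$ and $w$ both contain that of $c$, and

$$\Pi(y)\ne\Pi(y+c).$$

A form $f$ *drifts* if $f^\circ(w)\neq0$. The crossing has *margin* $N$ if $|f(y)|\ge N$ for every drifting form. It is *permanent* if, for every drifting form, $f(y)$ and $f(y+c)$ are nonzero and have the sign of $f^\circ(w)$.

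**Proposition 3.3.** *A Presburger license that is not bounded has crossings of every margin. One that is not stabilizing has a permanent crossing.*

A crossing gives two loops that move back and forth over a boundary between permission sets. We use them to increment and decrement a counter, and we use the boundary as a zero test. Two difficulties arise. A license cannot be paused, since it may count $\bot$, so the loops must have equal length. Also, a formula need not be able to recognize a crossing of large margin, so drifting forms may spoil the zero tests. We arrange that each such form interferes at most once per counter, and we repeat the simulation until one repetition must be unaffected.

**Proposition 3.4.** *Let $\ell\in\Gamma$ be a Presburger license. If $\ell$ has crossings of every margin, then $\mathrm{Sat}(\Gamma)$ is $\Sigma^0_1$-hard. If it has a permanent crossing, then $\mathrm{Sat}(\Gamma)$ is $\Sigma^1_1$-hard. Both bounds hold for formulas that issue $\ell$ under two names and mention no other license.*

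Together, these propositions give our main result.

**Theorem 3.5.** *Let $\Gamma$ be a fixed finite set of Presburger licenses.*

1. *If every member of $\Gamma$ is bounded, then $\mathrm{Sat}(\Gamma)$ is PSPACE-complete.*
2. *If every member is stabilizing and some member is not bounded, then $\mathrm{Sat}(\Gamma)$ is $\Sigma^0_1$-complete.*
3. *If some member is not stabilizing, then $\mathrm{Sat}(\Gamma)$ is $\Sigma^1_1$-complete.*

*Given $\Gamma$, one can decide which case holds.*

Only $\Gamma$ is fixed here. The regular expressions and the number of names are part of the input. Since validity is the complement of satisfiability for the negated formula, the valid formulas are recursively enumerable exactly in the first case. The other two cases therefore admit no sound and complete effective axiomatization.

## 4 Handling different constraint languages

Some licenses need more than linear arithmetic. For instance, $i$ advance payments might buy $2^i$ renderings, or cancellation might be allowed only when the number of payments is a power of two. Both constraints are definable in $(\mathbb N,+,2^x)$, which has a decidable theory (Semënov 1984).

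The division into stages does not use linearity, so the decidability argument carries over.

**Proposition 4.1.** *Let $\mathcal N$ be an expansion of $(\mathbb N,+)$ with a decidable first-order theory. If $\Gamma$ is a finite set of bounded counting licenses with constraints definable in $\mathcal N$, then $\mathrm{Sat}(\Gamma)$ is decidable.*

The lower bound needs a different argument, since there are no linear boundaries to exploit. Call a license *untimed* if inserting or deleting $\bot$ never affects whether a sequence is a trace. Such a license can be paused.

If a counting license is not bounded, two copies of it can be brought to histories whose permissions agree for many repetitions of a fixed loop and then disagree. This pair acts as a timer. We store a counter as the lead of one such pair over an identical pair, and test for zero by seeing whether the timers expire together. A test uses up the timers, but it can simultaneously certify that a second set is ready for use.

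**Proposition 4.2.** *If $\Gamma$ contains an untimed counting license that is not bounded, then $\mathrm{Sat}(\Gamma)$ is $\Sigma^0_1$-hard. The constraint of this license may be arbitrary.*

The next theorem is the conjunction of these two propositions.

**Theorem 4.3.** *Let $\mathcal N$ be an expansion of $(\mathbb N,+)$ with a decidable first-order theory, and let $\Gamma$ be a finite set of untimed counting licenses with constraints definable in $\mathcal N$. Then $\mathrm{Sat}(\Gamma)$ is decidable if and only if every member of $\Gamma$ is bounded.*

Read as untimed licenses, the two examples above fall on opposite sides. The first is bounded for the same reason as the prepaid license. The second is not bounded, because the set of powers of two is not ultimately periodic.

## 5 Related work

The logic, the regular case of Theorem 3.5, and the PSPACE lower bound are due to Pucella and Weissman (2002). Our upper bound does not rely on their reduction to LTL. Later work on the rights languages ODRL (Pucella and Weissman 2006) and XrML (Halpern and Weissman 2008) concerns implication of permissions in different formalisms. We know of no earlier classification of $\mathcal L^{lic}$ over nonregular licenses.

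The closest positive results concern reversal-bounded counters (Ibarra 1978). Temporal properties of such systems were studied by Dang *et al.* (2001), To (2010), and Bersani and Demri (2011). There, a bound on reversals is a hypothesis about the system or its runs. Our bound concerns only the permission sets, and we prove that it is necessary as well as sufficient. Bounding witnesses by small solutions of linear systems is a standard technique in that area (Gurari and Ibarra 1981). Ranking by the number of alternations still possible is the familiar device behind difference hierarchies.

Guha *et al.* (2022) show that nonemptiness of Parikh automata on infinite words is NP-complete for Büchi acceptance and undecidable for safety acceptance. They also use rearrangements of paths, as we do. It is classical that a difference of increasing counts can represent a counter, so undecidability for the balance license is to be expected. The work in Propositions 3.3 and 3.4 lies in obtaining a reduction from *every* Presburger license that is not bounded.

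Finally, several results show that a logic tolerates little nonregularity. Harel *et al.* (1983) studied this for dynamic logic. Ginsburg and Goldstine (1973) generate all recursively enumerable languages from certain sparse unary ones. Zetzsche *et al.* (2017) obtain the arithmetical hierarchy from any nonregular language by Boolean operations and rational transductions. Bojańczyk *et al.* (2020) prove that monadic second-order logic becomes undecidable when any non-$\omega$-regular language with a neutral letter is added. Proposition 4.2 is in this spirit. Our setting, however, has neither quantifier alternation over sequences nor a way to restart a license, and some nonregular licenses preserve decidability.

## 6 Conclusion

We have classified satisfiability in $\mathcal L^{lic}$ over every finite set of Presburger licenses. The PSPACE bound for regular expressions extends exactly to the bounded licenses, and every other Presburger license makes the problem undecidable. For untimed licenses, boundedness remains the criterion for decidability over any decidable expansion of Presburger arithmetic.

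We have not determined the complexity when arbitrary bounded Presburger licenses are part of the input. It would also be interesting to classify context-free licenses, and nonlinear licenses that are sensitive to elapsed time.

## A Proofs

We use Euler's criterion throughout. A vector in $\mathbb N^\Delta$ is the vector of a path from $q$ to $q'$ exactly when it satisfies the flow equations for these endpoints and its support, together with $q$, is connected. A *circulation* is an integer vector whose inflow equals its outflow at every state. A nonnegative circulation is a sum of vectors of simple cycles. The criterion also gives:

**(E)** Adding a circulation to the vector of a path gives the vector of a path with the same endpoints, provided that the sum is nonnegative and the support is unchanged.

### A.1 Upper bounds

If $B$ witnesses that a license is bounded or stabilizing, so does $A\times B$, because the list at a product state is a subsequence of the list at its $B$-component. After refinement, we may therefore assume that $A$ itself is the witness.

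Fix a formula $\varphi$. Let $\Sigma_\varphi$ consist of $\bot$, the actions in $\varphi$ and in the alphabets of its licenses, and two fresh actions $b,b'$. A *letter* gives, for each name in $\varphi$, an action $a\in\Sigma_\varphi$, a set $\pi\subseteq\Sigma_\varphi$, and an indication of what is issued now. This is nothing, a license occurring in $\varphi$, or $*$, which stands for any other license. A letter determines the truth of the atomic subformulas of $\varphi$.

In a sequence of letters, a name is *live* from its issue up to and including the first time from then on at which $a\notin\pi$. A *counting name* is one issued a counting license that occurs in $\varphi$. Let $\mathcal B_\varphi$ be a Büchi automaton that records the status of every name and checks the following conditions.

1. The sequence satisfies $\Diamond\varphi$.
2. Each name is issued at most once. Its set $\pi$ is $\{\bot\}$ before issue, nonempty while the name is live, and empty afterwards.
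3. For a live name with a regular license $\ell$ from $\varphi$, the set $\pi$ is the true permission set.
4. If a name issued $*$ is live forever, then $\pi\neq\{a\}$ infinitely often, or $a=\bot$ from some time on.
5. For a live counting name with license $\ell$, we have $\pi\subseteq\Sigma_\ell$. The state of the automaton of $\ell$ is also recorded.

For condition 1, use the construction of Vardi and Wolper (1986). For condition 3, use the subset construction on an automaton for $[\![\ell]\!]\bot^*$ in which every state can reach a final state. For fixed $\Gamma$, the states and letters of $\mathcal B_\varphi$ have polynomial-size descriptions, and its edges can be checked in polynomial space.

A path from an initial state is *correct* if $\pi$ is always the true permission set of each live counting name.

**Lemma A.1.** *If $\varphi$ is satisfiable, then $\mathcal B_\varphi$ has a correct accepting path. If it has a correct accepting path that is ultimately periodic, then $\varphi$ is satisfiable.*

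**Proof.** Take a run in which $\varphi$ holds at some time. For each name and time, rename the action and the permission set as follows. Keep the actions in $\Sigma_\varphi\setminus\{b,b'\}$. Send the performed action, if it is not kept, to $b$, and send all remaining actions to $b'$. This preserves the atomic subformulas and the statements $a\in\pi$ and $\pi=\{a\}$. It leaves the permission sets and viable histories of the licenses in $\varphi$ unchanged.

Only condition 4 needs further comment. If $\pi=\{a\}$ from some time on, then the history at that time has just one extension of the form $s\bot^\omega$ with $s$ a trace, and the client follows it. Her actions are therefore eventually $\bot$.

For the second claim, we must find a license for each name issued $*$. Let $a_i,\pi_i$ be its labels, counted from the time of issue, and let $h_i=a_0\cdots a_{i-1}$. Take as traces

- all $h_ia$ with $a\in\pi_i\setminus\{a_i\}$; and
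- if the name is live forever, all $h_i\bot$ such that $a_j=\bot$ for every $j\ge i$.

If the name is live at $i$, then $h_i$ is viable. This follows from condition 4 if the name is live forever, and otherwise from condition 2 at its last live time. If the name is not live at $i$, then every trace departs from $h_i$, so $h_i$ is not viable. For $a\ne a_i$, the sequence $h_ia$ is viable exactly when $a\in\pi_i$. Hence the permission set at $h_i$ is $\pi_i$.

The trace set is nonempty and excludes the empty sequence, and it is regular by periodicity. It is thus denoted by a regular expression, which we can repeat under $\cup$ until it differs from those in $\varphi$. Issuing these licenses gives the required run. ∎

For $S\subseteq\Delta$ and $\rho:Q\to2^{\Sigma_\ell}$, call $x\in H_q$ *$(S,\rho)$-settled* if $\Pi(x+z)=\rho(q')$ whenever $z$ is the vector of a path within $S$ from $q$ to $q'$. This property is first-order definable in $(\mathbb N,+,C)$.

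**Lemma A.2.** *Let $\ell$ be a stabilizing counting license, let $s$ be an infinite sequence over $\Sigma_\ell$, and let $S$ be the set of transitions that $s$ uses infinitely often. For some $\rho$, the vectors of all sufficiently long prefixes of $s$ are $(S,\rho)$-settled.*

**Proof.** For each state $q$ visited infinitely often, let $\rho(q)$ be the eventual permission set at $q$. Consider a prefix $h$ after which only $S$ is used and all permissions agree with $\rho$. If $x(h)$ is not settled, then some continuation $g$ within $S$ ends in a permission set that disagrees with $\rho$.

Take a block of $s$ immediately after $h$ that uses every transition of $S$ more often than $g$ does. The difference of their vectors has support $S$, which is strongly connected. By Euler's criterion, the block can be rearranged to begin with $g$. This does not change the vectors of prefixes that end outside the block.

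If infinitely many prefixes are not settled, rearrange infinitely many disjoint blocks in this way, separated by stretches that visit all states of $S$. Some state then has infinitely many permission sets that agree with $\rho$ and infinitely many that do not. This contradicts stabilization. ∎

A *certificate* for $\varphi$ consists of

- a correct finite path of $\mathcal B_\varphi$, the *stem*, ending in an accepting state;
- for each counting name $n$ that remains live after the stem, a pair $(S_n,\rho_n)$ for which its vector is settled; and
- a nonempty cycle at the last state of the stem, along which each such $n$ remains live, uses only $S_n$, and has the sets $\pi$ prescribed by $\rho_n$.

**Lemma A.3.** *If the counting licenses in $\varphi$ are stabilizing, then $\varphi$ is satisfiable if and only if it has a certificate.*

**Proof.** No name is issued along a cycle of $\mathcal B_\varphi$. By settledness, repeating the cycle of a certificate therefore gives a correct accepting path, and Lemma A.1 applies.

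Conversely, take a correct accepting path. Eventually no name is issued or ceases to be live. By Lemma A.2, each remaining live counting name eventually uses only its recurring transitions and has a settled vector. Cut the path at two later visits to the same accepting state. ∎

**Proof of Proposition 3.1.** For Presburger licenses, $\Pi$ is computable and settledness is decidable. We can therefore enumerate and check all candidate certificates. ∎

Now let $\ell$ be bounded, with bound $K$. The *rank* of $x\in H_q$ is the largest $m$ for which there are $x=x_0,\dots,x_m$ with

$$x_{i+1}-x_i\in L_q\quad\text{and}\quad\Pi(x_{i+1})\neq\Pi(x_i)\qquad(0\le i<m).$$

The rank is at most $K$. The *stage* of $x$ is $(\ell,q,\mathrm{rank}(x),\Pi(x))$. There are finitely many stages, each first-order definable in $(\mathbb N,+,C)$.

If $x'-x\in L_q$, then $\mathrm{rank}(x')\le\mathrm{rank}(x)$, strictly so if $\Pi(x')\ne\Pi(x)$. To see this, take a chain from $x'$. Replace its first element by $x$ if the permissions agree, and prepend $x$ otherwise. Consequently:

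**(C)** If two prefixes of a history have the same stage, then so does every intermediate prefix that leads to the same state.

*Decorate* an edge of $\mathcal B_\varphi$ by assigning to each live counting name a stage that agrees with its license, its state, and its set $\pi$. A *plan* is a sequence $E_0,e_1,E_1,\dots,e_m,E_m$ of decorated edges $e_j$ and sets of decorated edges $E_i$, subject to two conditions. First, every name–stage pair occurring in $E_i$ also occurs in some $e_j$ with $j\le i$ and in some $e_j$ with $j>i$. Second, $m$ is at most twice the number of name–stage pairs, so $m=O(|\varphi|)$ for fixed $\Gamma$.

A path *follows* the plan if it has the form $p_0e_1p_1\cdots e_mp_m$, with $p_i$ using only $E_i$. Every correct finite path, decorated with its true stages, follows a plan: take the first and last occurrence of each pair as the $e_j$. Conversely, by (C), a path from an initial state that follows a plan is correct whenever its stages are true at the $e_j$.

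**Proof of Proposition 4.1.** There are finitely many plans. There are also finitely many choices of an initial state, an accepting state, and pairs $(S_n,\rho_n)$. For each choice, the existence of the cycle is a question about a finite graph.

For each plan, the edge counts of the possible paths $p_i$ form an effectively Presburger set. The vector of each name at an $e_j$, or at the end of the stem, is an affine function of these counts. A first-order sentence over $\mathcal N$ thus says that there are such paths with true stages at the $e_j$ and settled vectors at the end. By Lemma A.3, $\varphi$ is satisfiable exactly when, for some choice, the cycle exists and this sentence is true. ∎

**Proof of Proposition 3.2.** Since $\Gamma$ is fixed, all stages and settledness conditions are Boolean combinations of a fixed finite collection of linear inequalities and of congruences modulo a fixed number. We first show that a certificate can be given a stem of length $2^{\mathrm{poly}(|\varphi|)}$.

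Write the stem as $p_0e_1\cdots e_mp_m$, following a plan with true stages. Let $G=2^{\mathrm{poly}(|\varphi|)}$ be the number of states of $\mathcal B_\varphi$. Cut each $p_i$ at the first visit to each state, and delete simple cycles from the pieces for as long as possible. What remains has length at most $G^2$ and visits the same states. The deleted cycles can therefore be reinserted with arbitrary multiplicities, and the result still follows the plan.

There are $D=O(|\varphi|)$ counters, one for each name and each transition of a license in $\Gamma$. The effect of a deleted cycle on them lies in $\{0,\dots,G\}^D$. Introduce one unknown multiplicity for each $i$ and each effect of a cycle deleted from $p_i$.

At every $e_j$ and at the end of the stem, require each fixed inequality to keep its truth value for each live counting name, and each counter to keep its residue. With slack and quotient variables, these requirements form polynomially many linear equations over $\mathbb N$. The number of unknowns and all coefficients are bounded by $2^{\mathrm{poly}(|\varphi|)}$. The original stem gives a solution, and every solution gives the stem of a certificate.

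Papadimitriou (1981) proved that a solvable system of $\mu$ equations in $\nu$ nonnegative integer unknowns, with integer coefficients and constants of absolute value at most $\alpha$, has a solution with entries at most $\nu(\mu\alpha)^{2\mu+1}$. This gives the claimed length.

A nondeterministic algorithm now guesses such a stem one edge at a time. It stores the counters in binary and checks each $\pi$ by evaluating a fixed quantifier-free formula for $\Pi$. It then guesses the pairs $(S_n,\rho_n)$, checks settledness, and guesses a cycle of length at most $G$. This takes polynomial space, and Savitch's theorem completes the proof. ∎

### A.2 Lower bounds

The following lemma is used for both linear and arbitrary constraints.

**Lemma A.4.** *Let $\ell$ be a counting license that is not bounded, and let $M\ge1$. There are a state $q$, the support $S$ of a vector in $L_q$, a simple cycle in $S$ with vector $c$, and arbitrarily long sequences $y_1,y_2,\dots$ in $H_q$ such that*

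1. *$\Pi(y_i)\ne\Pi(y_i+Mc)$;*
2. *$y_{i+1}-y_i\in L_q$; and*
3. *the supports of $y_1$ and of each $y_{i+1}-y_i$ contain $S$.*

*If $\ell$ is not stabilizing, there is an infinite such sequence.*

**Proof.** Let $B$ record the state of $A$ and the counts modulo $M$. Since $B$ does not witness boundedness, there are arbitrarily long sequences of successive prefixes that lead to one state of $B$ and whose vectors $x_i$ satisfy $\Pi(x_i)\neq\Pi(x_{i+1})$. Let $q$ be the corresponding state of $A$.

For all but at most $|\Delta|$ indices, $x_i$ and $x_{i+1}$ have the same support. For such an index, write $(x_{i+1}-x_i)/M$ as a sum of vectors of simple cycles. Add $M$ times each of these to $x_i$, one at a time. By (E), we stay in $H_q$. At some step, say from $y_i$ to $y_i+Mc_i$, the value of $\Pi$ changes. Let $S_i$ be the support of $x_{i+1}-x_i$. It is contained in the support of $y_i$.

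By the pigeonhole principle, one triple $(q,S,c)$ occurs as $(q,S_i,c_i)$ arbitrarily often within a single sequence. Keep every second occurrence. For kept indices $i<j$, the vector $x_j-x_{i+1}\in L_q$ has support containing $S$. The vector $y_j-y_i$ exceeds it by a nonnegative circulation supported in $S$, so (E) gives conditions 2 and 3.

If $\ell$ is not stabilizing, apply the same argument to an infinite sequence of prefixes. ∎

**Proof of Proposition 3.3.** Apply Lemma A.4 with $M=1$. By Ramsey's theorem, a sufficiently long sequence has a subsequence of length $2N+1$ on which every form $f$ is constant or strictly monotone, and on which the truth value of $f\ge0$ is constant. Let $y$ be its middle element, and let $w$ be its last element minus its first. Then $(q,y,c,w)$ is a crossing. A drifting form is strictly monotone for $N$ steps on either side of $y$ without changing that truth value, so $|f(y)|\ge N$.

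In the infinite case, take an infinite subsequence on which every form is constant or strictly monotone, and let $w$ be its second element minus its first. Each drifting form tends to infinity with the sign of $f^\circ(w)$. Any sufficiently late element $y$ gives a permanent crossing. ∎

Our reductions use two-counter machines started with both counters zero. Halting for deterministic machines is $\Sigma^0_1$-hard (Minsky 1967). For nondeterministic machines, the existence of a computation that visits a given instruction infinitely often is $\Sigma^1_1$-hard (Harel *et al.* 1983; Alur and Henzinger 1994).

We may assume that a machine empties its counters before halting. We may also assume that every step tests both counters and changes each by $\pm1$, decrementing only a counter just found to be nonzero. For this, store twice the original value and replace each update by $(+1,+1)$, $(-1,-1)$, or $(+1,-1)$.

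We describe formulas by means of *controllers*. A controller is a nondeterministic finite-state device that initially issues $\ell$ under finitely many names. At each time it reads their permission sets and either blocks or chooses their actions and its next state. It accepts by visiting accepting states infinitely often. Represent each state $s$ by the atom $(\mathsf{pay}[1],n_s)$, for a fresh name $n_s$. The transition relation is then a Boolean combination of atoms and next-step atoms, since permission sets are subsets of the finite set $\Sigma_\ell$. Using $\Box$ and $\Box\Diamond$, we can compute a formula that is satisfiable exactly when the controller has an accepting execution.

**Proof of Proposition 3.4.** We first construct two loops and then give the simulations.

*The loops.* Take crossings whose margins tend to infinity. Passing to a subsequence, assume that they share $q$, $c$, and the set of drifting forms. We may then use the same $w$ for all of them, so they are $(q,y_i,c,w)$. Passing to a further subsequence, assume that each $f(y_i)$ is constant or tends to $+\infty$ or to $-\infty$. A form for which it is constant does not drift.

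It follows that there is a function $\pi$ such that, for all fixed $j,m\ge0$,

$$\Pi(y_i+jc+mw)=\pi(j)\quad\text{for all sufficiently large } i.\tag{1}$$

We have $\pi(0)\neq\pi(1)$. Also, $\pi(j)$ has a constant value $Z'$ for all $j\ge s$, for some $s\ge1$, because each inequality changes its truth value at most once as $j$ grows. Choose $e\in\{0,1\}$ with $Z:=\pi(e)\neq Z'$.

Writing $|x|$ for the sum of the entries of $x$, put

$$d=s\,(|w|\,c-|c|\,w).$$

This is a circulation supported within the support of $w$, and $|d|=0$. Choose $R\ge s|c|$ so large that $Rw\pm d$ are nonnegative with the same support as $w$, and that $f^\circ(Rw\pm d)$ has the sign of $f^\circ(w)$ for every drifting $f$. By (E), there are loops $u$ and $v$ at $q$ with vectors $Rw+d$ and $Rw-d$. They have equal length. They move each drifting form strictly in the same direction, and they change each other form by opposite amounts.

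The *height* of a sequence of blocks $u$ and $v$ is the number of $u$'s minus the number of $v$'s. Call a history $h$ leading to $q$ *$N$-good* if, for every sequence $g$ of at most $N$ blocks, $\mathrm{perm}_\ell(hg)$ is $Z$ when $g$ has height zero and $Z'$ when it has positive height. Adding $a$ blocks $u$ and $b\le a$ blocks $v$ to $y_i+ec$ gives

$$y_i+\bigl(e+(a-b)s|w|\bigr)c+\bigl((a+b)R-(a-b)s|c|\bigr)w.$$

Both coefficients are nonnegative. By (1), for each $N$, a history with vector $y_i+ec$ is $N$-good when $i$ is large.

*Simulating halting.* The controller uses two names, one for each counter. It first feeds both a nondeterministically chosen history leading to $q$. It then simulates a deterministic machine in rounds. It reads $Z$ as zero and $Z'$ as nonzero, and it blocks on any other permission set at a round boundary. It feeds $u$ for an increment and $v$ for a decrement. After every $u$, it requires $Z'$.

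The controller runs the machine to completion $2k+1$ times in succession, where $k$ is the number of forms. It requires $Z$ for both names at the start of each repetition. After the last repetition it idles in an accepting state. If the machine halts, an $N$-good initial history with $N$ large gives an accepting execution.

Conversely, consider any accepting execution. For each name, each drifting form is strictly monotone along the round boundaries, so its inequality changes truth value in at most one round. Some repetition therefore contains no such change for either name.

Within that repetition, the permission set of a name at a round boundary depends only on its height since the start of the repetition. At height zero it is $Z$, so no decrement is made there. Every positive height that occurs was first reached by $u$, so its permission set is $Z'$. All zero tests in this repetition are thus correct, and the machine halts.

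*Simulating recurrence.* Let $(q,y,c,w)$ be permanent. The tuples $(q,y+iw,c,w)$ are crossings with margins tending to infinity, so the construction above applies to them.

At $y+ec$, and after any further blocks $u$ and $v$, each drifting form already has the sign of $f^\circ(w)$. Adding $iw$ therefore changes no inequality. By (1), a history with vector $y+ec$ is $N$-good for every $N$. The controller feeds this fixed history to both names. It can then simulate an infinite computation of a nondeterministic machine exactly, and it enters an accepting state whenever the designated instruction is visited. ∎

**Proof of Theorem 3.5.** For PSPACE-hardness we use the reduction of Pucella and Weissman. Replace each proposition of an LTL formula by $(\mathsf{pay}[1],n)$, with a separate name for each proposition. This preserves satisfiability, which is PSPACE-hard for LTL (Sistla and Clarke 1985). Part 1 now follows from Proposition 3.2. Part 2, and hardness in part 3, follow from Propositions 3.1, 3.3, and 3.4.

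For membership in $\Sigma^1_1$, restrict a run to the names in the formula. It then involves countably many actions, and those not occurring in the formula or in $\Gamma$ can be renamed into a fixed countable set. Such a run is coded by a function on $\mathbb N$. Viability is decidable, so truth of the formula is arithmetical in this function.

Finally, a Presburger license $\ell$ fails to be bounded exactly when it has crossings of every margin. One direction is Proposition 3.3. For the other, such crossings make $\mathrm{Sat}(\{\ell\})$ undecidable, which excludes boundedness by Proposition 3.2. Likewise, using Proposition 3.1, $\ell$ fails to be stabilizing exactly when it has a permanent crossing. Both conditions on crossings are Presburger sentences computable from $\ell$, so they are decidable. ∎

It remains to treat arbitrary constraints. For $w\in L_q$ and $y,y'\in H_q$, the *delay* of $(y,y')$ is the least $i\ge0$ with $\Pi(y+iw)\ne\Pi(y'+iw)$, or $\infty$ if there is none.

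**Lemma A.5.** *Let $\ell$ be a counting license that is not bounded. There are $q$ and $w\in L_q$ such that, for infinitely many $N$, there are pairs $(y_j,y'_j)\in H_q^2$, for $1\le j\le N$, each of delay $N$, with*

$$y_{j+1}-y_j-(N+1)w\in L_q,\qquad y'_{j+1}-y'_j-(N+1)w\in L_q\qquad(j<N).$$

**Proof.** For every state $q$ and every support $S$ of a vector in $L_q$, fix one such vector $w_{q,S}$. Given $N$, let $T=2^{|\Sigma_\ell|N}$ and $M=T!$, and apply Lemma A.4. Put $w_0=w_{q,S}$ and $w_1=w_0+c$. Both lie in $L_q$.

For each element $y$ of the sequence, $y+Mw_1=(y+Mc)+Mw_0$, while $\Pi(y)\neq\Pi(y+Mc)$. Hence $\Pi(z)\neq\Pi(z+Mw)$ holds either for $(z,w)=(y,w_1)$ or for $(z,w)=(y+Mc,w_0)$.

Keep the elements for which the more frequent alternative holds. Of these, keep every $R$th, where $R$ exceeds all entries of $(2T+M+N+1)w_1$. We obtain $z_1,\dots,z_N$ with a common $w$, such that $z_1$ and all successive differences are at least $R$ on $S$. By (E),

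$$z_j+iw\in H_q\ \ (i\ge-T),\qquad z_{j+1}-z_j-iw\in L_q\ \ (i\le2T+M+N+1).\tag{2}$$

Fix $j$, and let $\pi_i=\Pi(z_j+iw)$. Among the $T+1$ windows $(\pi_i,\dots,\pi_{i+N-1})$ with $-T\le i\le0$, two coincide, say those starting at $a<b$. The pair $(z_j+aw,z_j+bw)$ thus has delay $D\ge N$.

If $D>T+M$, then $\pi_i=\pi_{i+b-a}$ for all $0\le i\le M$. Since $b-a$ divides $M$, this gives $\pi_0=\pi_M$, a contradiction. So $D\le T+M$. Put

$$y_j=z_j+(a+D-N)w,\qquad y'_j=z_j+(b+D-N)w.$$

This pair has delay $N$. Both coefficients of $w$ lie between $-T$ and $T+M$, so (2) gives the required differences. Finally, $(q,w)$ ranges over a finite set independent of $N$, so one choice works for infinitely many $N$. ∎

**Proof of Proposition 4.2.** Take $q$ and $w$ from Lemma A.5. Since $\ell$ is untimed, a controller can feed a sequence to some names while the others idle. We omit this idling from their vectors.

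A *timer holding $v$* consists of four names with license $\ell$. They form a *rear* pair with vectors $(y,y')$ in $H_q$ and a *front* pair with vectors $(y+vw,y'+vw)$. A pair *signals* if its two permission sets differ. To *advance* a pair is to feed both names a fixed loop with vector $w$. To *arm* a timer is to feed one nondeterministically chosen sequence to the first names of both pairs, and another to the second names, in each case ending at $q$. Arming preserves $v$.

Each counter is held by two timers, one *current* and one *spare*. Initially both are armed from the empty history and hold $0$. The controller has the following operations.

- *Increment.* Require that the current front does not signal. Advance both fronts.
- *Decrement*, used only after a nonzero test. Advance both rears.
- *Test.* Arm the spare. While the current rear does not signal, require that the spare front does not signal, note whether the current front signals, and advance all four pairs. When the loop ends, report nonzero exactly if a signal was noted, and exchange the roles of the timers.

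The controller simulates a deterministic machine with these operations and accepts when the machine halts.

*Soundness.* We maintain the invariant that the current rear has delay at least $v$. It holds initially and is preserved by increments and decrements.

Consider a test that terminates, and let $D\ge v$ be the delay of the current rear. Its loop runs $D$ times. Measure offsets in multiples of $w$ from the rears at the start of the loop. Both fronts are then inspected at offsets $v,\dots,v+D-1$.

If $v=0$, the current front does not signal at any of these offsets. If $v>0$, they include $D$, where it does signal. The test is therefore correct. The inspected offsets also include $D,\dots,D+v-1$, and the spare does not signal there. Its rear, now at offset $D$, thus has delay at least $v$. This restores the invariant. Hence the controller accepts only if the machine halts.

*Completeness.* Suppose that the machine halts in $m$ steps. Let $F=m+1$, and choose $N\ge2F$ as in Lemma A.5. Arm both timers initially with rear delay $F$. In a test where the current rear has delay $D$, arm the spare with rear delay $D+F$.

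After each test the current rear has delay $F$, so at the next test $D$ is $F$ or $F-1$. Since $v<F$ throughout, all requirements in the operations are met.

These armings are possible. At its $j$th arming, with desired delay $D'\le2F$, move the rear of a timer to

$$\bigl(y_j+(N-D')w,\ y'_j+(N-D')w\bigr).$$

Before the timer is armed again, this rear advances at most to its signal and through one further decrement. It is then at $(y_j+iw,y'_j+iw)$ with $i\le N+1$. By Lemma A.5, its next position can be reached by loops at $q$. Each timer is armed at most $m+1\le N$ times, so the controller has an accepting execution. ∎
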